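# Minimax Rates for Estimating Task Relevance in Multitask Learning Using Surrogate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear surrogate model scores $k$ source tasks by regressing a target task's validation loss on $n$ random task subsets of size $\alpha$. Li, Nguyen, and Zhang (2023) bounded the error of these scores in terms of $n$, the validation size $m$, and the Rademacher complexity of the trained models. We determine the optimal rates for every $\alpha\le k/2$. Let $\kappa=k/\alpha$. For bounded losses and $n\gtrsim k+\kappa\log k$, least squares has Euclidean error $O(\sqrt{\kappa k/n}+\sqrt{\kappa/m})$ and entrywise error $O(\sqrt{\kappa\log k/n}+\sqrt{\log\kappa/m})$. No complexity term is needed, and the condition on $n$ is necessary, up to a constant, for the estimator to be unique. We prove matching lower bounds, which also cover procedures that choose their subsets adaptively. In particular, the earlier Euclidean bound fails for small $\alpha$. The entrywise bound rests on the fact that least squares on subsets of a fixed size is exactly unbiased, however nonlinear the loss is.

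## 1 Introduction

Training a target task jointly with source tasks can help or hurt, depending on which source tasks are included. Trying every combination is too expensive. Building on datamodels (Ilyas et al., 2022), Li, Nguyen, and Zhang (2023) proposed to train on $n$ random subsets of $\alpha$ tasks and to fit a linear model to the validation losses. The fitted coefficients $\hat\theta$ act as relevance scores, and tasks are selected by thresholding them.

Their main theorem compares $\hat\theta$ with the population scores $\theta^\star$. For a loss class $\mathcal F$ bounded by $C$ and a validation set of size $m$, it states that with probability $0.99$,

$$
\|\hat\theta-\theta^\star\|\lesssim C\alpha^2\log k\sqrt{\frac kn}+\sqrt{\frac{\alpha\log k}{m}}+\mathcal R_m(\mathcal F). \tag{1}
$$

This bound deteriorates quickly with $\alpha$. It gives no separate control of individual scores, which is what thresholding uses. Its Rademacher term $\mathcal R_m(\mathcal F)$ can be vacuous for deep networks, and the authors ask for an analysis that explains why small validation sets work.

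This paper finds the optimal rates for the same estimator. Write $\kappa=k/\alpha$ and take $C=1$.

| Error | Term in $n$ | Term in $m$ |
|---|---|---|
| Euclidean, as stated in (1) | $\alpha^2\log k\sqrt{k/n}$ | $\sqrt{\alpha\log k/m}+\mathcal R_m(\mathcal F)$ |
| Euclidean, optimal | $\sqrt{\kappa k/n}$ | $\sqrt{\kappa/m}$ |
| Prediction on a new subset, optimal | $\sqrt{k/n}$ | $\sqrt{1/m}$ |
| Entrywise, optimal | $\sqrt{\kappa\log k/n}$ | $\sqrt{\log\kappa/m}$ |

The second row improves on the first for large $\alpha$ and contradicts it for small $\alpha$. The proof of (1) uses a lower bound on an eigenvalue that is too large by a factor of about $\kappa$, and we give explicit counterexamples. The practical conclusion, that nearly linearly many subsets suffice, does hold for prediction and for selection. Up to constants, the last two rows never exceed the first.

**Summary of Contributions.** First, we prove the three upper bounds for all $n\gtrsim k+\kappa\log k$ and all $m$. The entrywise bound is the main technical result, since existing expansions of misspecified least squares require $n$ to be polynomially larger than $k$. Second, we prove matching lower bounds in both $n$ and $m$. Third, we extend the analysis to surrogate models with interactions of any order.

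**Organization.** Section 2 gives the upper bounds. Section 3 gives the lower bounds and the consequence for subset selection. Sections 4 and 5 cover related work and open questions. Appendix A contains the remaining proofs.

## 2 Estimating Relevance Scores Using Surrogate Models

We first fix the setting, then state the main theorem and the lemmas behind it, and finally treat interactions.

### 2.1 Preliminaries

**Problem Setup.** Fix $k\ge2$, a subset size $1\le\alpha\le k/2$, and all training data. A *run* is a pair $(S,\xi)$, where $S$ is a uniformly random $\alpha$-subset of $\{1,\dots,k\}$ and $\xi$ is an independent training seed. Deterministic training is a special case. The resulting model has loss $h(S,\xi;z)\in[0,C]$ on a target example $z$. The validation examples $z_1,\dots,z_m$ are i.i.d., shared by all runs, and not used for training. The performance of a run is

$$
f(S,\xi)=\frac1m\sum_{l=1}^m h(S,\xi;z_l).
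$$

**Surrogate Models.** Let $x_S\in\{0,1\}^k$ be the indicator of $S$, and let $g_\theta(S)=\theta^\top x_S$. We consider three minimizers of the mean of $(f-g_\theta)^2$:

- $\hat\theta$ uses the mean over $n$ independent runs $(S_i,\xi_i)$;
- $\bar\theta$ uses the expectation over a run, with the validation set fixed;
- $\theta^\star=\mathbb E\bar\theta$ also takes the expectation over the validation set.

The residual $r=f-g_{\bar\theta}$ satisfies $\mathbb E_{S,\xi}[r\,x_S]=0$. Given the validation set, we measure the misfit of the linear model by

$$
\sigma=(\mathbb E_{S,\xi}\,r^2)^{1/2},\qquad \omega=\min_\theta\sup_{S,\xi}|f(S,\xi)-g_\theta(S)|.
$$

Constant functions have the form $g_\theta$, so $\sigma\le\omega\le C/2$.

**Notation.** Set $\kappa=k/\alpha$ and $n_0=k+\kappa\log k$. Let $\pi_t\le\kappa^{-t}$ be the probability that $S$ contains $t$ given tasks, with $\pi_t=0$ for $t>\alpha$. Then

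$$
\Sigma=\mathbb E\,x_Sx_S^\top=\lambda I+\pi_2\mathbf 1\mathbf 1^\top,\qquad \lambda=\frac{\alpha(k-\alpha)}{k(k-1)}\in\Big[\frac1{2\kappa},\frac1\kappa\Big]. \tag{2}
$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_A^2=\theta^\top A\theta$. Thus $\|\theta\|_\Sigma^2=\mathbb E g_\theta(S)^2$ measures prediction error, and $\|\theta\|\le\sqrt{2\kappa}\,\|\theta\|_\Sigma$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $K$ is an absolute constant that may change between lines. We abbreviate $x_i=x_{S_i}$, $r_i=r(S_i,\xi_i)$, and $G_N=\sum_{i\le N}x_ix_i^\top$.

### 2.2 Sample Complexity of Least Squares

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for all $n\ge c_0n_0$ and $m\ge1$. With probability at least $0.99$, the minimizer $\hat\theta$ is unique and*

$$
\|\hat\theta-\theta^\star\|\lesssim\sigma\sqrt{\frac{\kappa k}{n}}+C\sqrt{\frac\kappa m}, \tag{3}
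$$

$$
\|\hat\theta-\theta^\star\|_\Sigma\lesssim\sigma\sqrt{\frac kn}+\frac C{\sqrt m}, \tag{4}
$$

$$
\|\hat\theta-\theta^\star\|_\infty\lesssim\omega\sqrt{\frac{\kappa\log k}{n}}+C\sqrt{\frac{\log\kappa}{m}}. \tag{5}
$$

The terms in $n$ scale with the misfit, so they are small whenever the linear model is accurate. The terms in $m$ do not involve the model class. For prediction error $\varepsilon$, a validation set of size $O(C^2/\varepsilon^2)$ suffices, whatever the network and the number of tasks. This answers the question of Li et al. (2023) about small validation sets.

**Proof Overview.** Following Li et al. (2023), we pass through $\bar\theta$. The first ingredient shows that the design is bounded below once $n$ is of order $n_0$.

**Lemma 2.** *If $N\ge Kn_0$, then $G_N\succeq\frac N2\Sigma$ with probability at least $1-2ke^{-N/(K\kappa)}$.*

This is enough for the first terms of (3) and (4). For (5), the difficulty is that $\hat\theta-\bar\theta=G_n^{-1}\sum_ix_ir_i$, where the residuals are not centered given the design. The next lemma shows that this dependence creates no bias.

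**Lemma 3.** *Fix the validation set and any $N$. Let $\mathcal G$ be an event determined by $S_1,\dots,S_N$ on which $G_N$ is invertible. If $\mathcal G$ is invariant under reordering the runs and under relabeling the tasks, then*

$$
\mathbb E\Big[1_{\mathcal G}\,G_N^{-1}\sum_{i\le N}x_ir_i\Big]=0.
$$

The error is therefore a sum of martingale differences. The size of each difference depends on the error of the estimator with one run fewer. This gives a contracting recursion in the sample size, which we solve to obtain the following.

**Lemma 4.** *Fix the validation set, and let $n\ge c_0n_0$, $u\in\mathbb R^k$, and $n^{-10}\le\delta\le1/2$. Each of the following holds, with $\hat\theta$ unique, with probability at least $1-\delta$:*

$$
|u^\top(\hat\theta-\bar\theta)|\lesssim\omega\|u\|_{\Sigma^{-1}}\sqrt{\frac{\log(1/\delta)}n},\qquad
\|\hat\theta-\bar\theta\|_\Sigma\lesssim\sigma\sqrt{\frac k{\delta n}}.
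$$

Finally, $\bar\theta$ is an average of $m$ independent vectors, so the validation error can be bounded without uniform convergence.

**Lemma 5.** *We have $\mathbb E\|\bar\theta-\theta^\star\|_\Sigma\le C/\sqrt m$ and $\mathbb E\|\bar\theta-\theta^\star\|_\infty\lesssim C\sqrt{\log\kappa/m}$.*

To prove Theorem 1, apply the first bound of Lemma 4 to each coordinate vector $e_j$ with $\delta=1/(400k)$, using $\|e_j\|_{\Sigma^{-1}}^2\le2\kappa$. Apply the second bound with $\delta=1/400$, and apply Markov's inequality at level $1/400$ to both parts of Lemma 5. This gives (4) and (5). Bound (3) follows from (4).

**Remark.** The order $n_0$ cannot be lowered. If $n<n_0/5$, then $n<k$ or $n<\frac14\kappa\log k$. In the first case $G_n$ is singular. In the second, the number of tasks that appear in no run has mean $k(1-1/\kappa)^n\ge\sqrt k$. Its variance is at most its mean, by negative correlation. Hence $G_n$ is singular with probability at least $1-k^{-1/2}$.

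### 2.3 Surrogate Models with Interactions

Li et al. (2023) also suggest adding quadratic terms. For any order $1\le d\le\alpha$, replace $x_S$ by $(1\{T\subseteq S\})_{|T|=d}\in\mathbb R^p$, where $p=\binom kd$. Since $|S|$ is fixed, these features also span all lower-order terms. Define $\Sigma,\hat\theta,\bar\theta,\theta^\star$, and $r$ as before. The matrix $\Sigma$ is invertible because the inclusion matrix of $d$-sets in $\alpha$-sets has rank $p$ when $d\le\alpha\le k-d$ (Gottlieb, 1966).

**Theorem 6.** *Let $u\in\mathbb R^p$, $0<\delta\le1/2$, and $n\ge c_0\,p\log(p/\delta)$. Each of the following holds with probability at least $1-\delta$, with constants independent of $d$:*

$$
|u^\top(\hat\theta-\bar\theta)|\lesssim\|r\|_\infty\|u\|_{\Sigma^{-1}}\sqrt{\frac{\log(1/\delta)}n},\qquad
|u^\top(\bar\theta-\theta^\star)|\lesssim C\|u\|_{\Sigma^{-1}}\sqrt{\frac{\log(1/\delta)}m}.
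$$

## 3 Lower Bounds and Subset Selection

We return to the linear model and show that Theorem 1 is minimax optimal.

### 3.1 Lower Bounds for Adaptive Procedures

A *procedure* sees the validation set and trains $n$ models on subsets of size $\alpha$, which it may choose adaptively and at random. It observes the loss of each model on each validation example, but not the seeds. It then outputs an estimate $\tilde\theta$ of $\theta^\star$.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for $n\ge n_0$ and $m\ge\log\kappa$. Fix a procedure and one of the bounds (3), (4), (5). There is an instance with losses in $[0,C]$ on which, with probability at least $1/4$, the error in that norm is at least $c$ times the right-hand side with $\sigma$ and $\omega$ replaced by $C$. If $n\le c\binom k\alpha$, the instance can have deterministic training.*

The failure of (1) can also be seen directly. Appendix A.1 of Li et al. (2023) uses $\lambda_{\min}(\Sigma)\ge1-\alpha/k$, whereas (2) gives $\lambda_{\min}(\Sigma)\le\alpha/k$.

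**Proposition 8.** *Bound (1) does not hold with a constant independent of $k$, even for arbitrarily large $n$ and $m$.*

*Proof.* Let $\alpha=2$ and $k\equiv1\pmod4$. Let $h(\{i,j\})$ equal $1$ if the cyclic distance between $i$ and $j$ is at most $(k-1)/4$, and $0$ otherwise. Each task has loss $1$ with exactly half of its partners, so $\theta^\star=\mathbf 1/4$ and $r=\pm1/2$. By the central limit theorem, $\sqrt n(\hat\theta-\theta^\star)$ converges in law to $\mathcal N(0,\Sigma^{-1}/4)$. Since $\Sigma^{-1}$ has $k-1$ eigenvalues of size at least $k/2$, the limit has norm $\gtrsim k$ with probability at least $1/2$. The class $\mathcal F$ consists of two constants, so for $m\ge n$ the right-hand side of (1) is $O(\sqrt k\log k/\sqrt n)$.

The terms in $m$ fail as well. Let $\alpha=1$, let $z$ be uniform on $\{0,1\}^k$, and let $h(\{j\};z)$ be the $j$-th coordinate of $z$. Once every task has been sampled, $\hat\theta$ is the mean of the validation vectors, with error of order $\sqrt{k/m}$. Since $|\mathcal F|=k$, the right-hand side of (1) tends to $O(\sqrt{\log k/m})$ as $n\to\infty$. ∎

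### 3.2 Selecting Source Tasks by Thresholding

The entrywise bound (5) immediately gives a selection guarantee that needs no model for the data.

**Corollary 9.** *Suppose that $\omega\le\omega_0$ for every validation set, which always holds with $\omega_0=C/2$. Let*

$$
n\gtrsim n_0+\frac{\omega_0^2\,\kappa\log k}{\varepsilon^2},\qquad m\gtrsim\frac{C^2\log\kappa}{\varepsilon^2}.
$$

*With probability at least $0.99$, for every threshold $\gamma$, the set $\{i:\hat\theta_i<\gamma\}$ contains all tasks with $\theta_i^\star\le\gamma-\varepsilon$ and no task with $\theta_i^\star\ge\gamma+\varepsilon$.*

## 4 Related Work

**Surrogate Models for Tasks and Data.** The setting, the estimator, and the decomposition through $\bar\theta$ are due to Li et al. (2023). Saunshi et al. (2023) study when a linear datamodel fits well. Zhang, Duan, and Zhang (2026) analyze linear surrogates under Bernoulli sampling and a smoothness assumption, and develop kernel surrogates. We assume only that the loss is bounded.

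**Shapley and Banzhaf Values.** Musco and Witter (2025) and Liu et al. (2024) prove Euclidean guarantees for regression estimators, starting at order $k\log k$ evaluations. Wang and Jia (2023) obtain entrywise bounds for an averaging estimator, scaled by the range of the function rather than by its misfit. Covert and Lee (2021) and Witter et al. (2025) achieve unbiasedness by modifying the regression estimator. Lemma 3 shows that no modification is needed when the subset size is fixed.

**Misspecified Least Squares.** The term $\sigma\sqrt{k/n}$ in (4) is standard for $n\gtrsim k\log k$ (see Hsu et al., 2014). The fourth-moment bound of Oliveira (2016) would require $n\gtrsim\kappa k$ here. We reach $n_0$ through the comparison theorem of Tropp (2025), who applies it to another model of sparse vectors.

For linear functionals, Chang, Kuchibhotla, and Rinaldo (2023) obtain normal approximations for a bias-corrected estimator when $k=o(n^{2/3})$, up to logarithms. Their leading bias term has mean zero when $\|x\|_{\Sigma^{-1}}$ is constant, which is a first-order form of Lemma 3. Maran and Szepesvári (2026, Theorem 2) bound the uniform prediction error. In our design, with $t=\log(p\binom k\alpha/\delta)$, their second-order term is of order $p^{3/2}t/n$. It exceeds the first-order term $\sqrt{pt/n}$ until $n$ reaches $p^2t$. Theorem 6 and a union bound remove this term for bounded losses. Both papers allow more general designs than ours.

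**Proof Techniques.** The exchange argument in Lemma 3 is Gelfand's trick (see Diaconis, 1988). Simon et al. (2023) use a related symmetry argument to diagonalize the mean of kernel regression. Our lower bounds use Assouad's method and a Fano-type argument adapted from thresholding bandits (Cheshire et al., 2020).

## 5 Conclusion

Least squares on uniformly random subsets estimates task relevance at the minimax rate, from essentially the first sample size at which it is defined. Adaptive choice of the subsets does not improve the worst-case rates.

Several questions remain. Our lower bounds allow only subsets of size $\alpha$ to be trained, and we do not know the exact sample-size threshold for interaction models. Lemma 5 also requires that the validation set be kept out of training, so it does not cover early stopping on the same set.

## A Complete Proofs

### A.1 Linear Functions of a Random Subset

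For $b\in\mathbb R^k$, let $b^\circ$ be $b$ with its mean entry subtracted from each coordinate, so that $g_b=\mathbb Eg_b+g_{b^\circ}$. Put $\|b\|_*=\max\{\|b\|_\Sigma,\|b\|_\infty\}$.

**Lemma 10.**

*(a) Let $\theta=\Sigma^{-1}\mathbb E[F(S)x_S]$. For $i\ne j$ and a uniform $(\alpha-1)$-subset $T$ of the other $k-2$ tasks,*

$$
\theta_i-\theta_j=\mathbb E\big[F(T\cup\{i\})-F(T\cup\{j\})\big]. \tag{6}
$$

*If $|F|\le1$, then $\|\theta\|_\Sigma\le1$ and $\|\theta\|_\infty\le3$.*

*(b) If $\|b\|_*\le1$, then $\mathbb Ee^{|g_b|}\lesssim1$, and $\mathbb E[g_a^2e^{|g_b|}]\lesssim\|a\|_\Sigma^2$ for every $a$.*

*(c) If $\|a\|_\Sigma\le1$ and $L\ge1$, then $\Pr(|g_a|>B)\lesssim e^{-L}$, where $B=2\sqrt{\kappa L/\log\kappa}+3\kappa^{1/4}L$.*

*(d) For all $a,b$, we have $\mathbb E[g_a^2g_b^2]\lesssim\|a\|_\Sigma^2\|b\|_\Sigma^2+\kappa^{-1}\sum_j(a_j^\circ b_j^\circ)^2$.*

*Proof.* (a) Subtract rows $i$ and $j$ of $\Sigma\theta=\mathbb E[Fx_S]$ and use $\Pr(i\in S,j\notin S)=\lambda$. This gives (6). The function $g_\theta$ is the orthogonal projection of $F$ onto a space containing the constants. If $|F|\le1$, it follows that $\|\theta\|_\Sigma\le1$ and that the mean entry of $\theta$ is $\mathbb EF/\alpha\in[-1,1]$. By (6), any two entries differ by at most $2$.

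(b) We have $|\mathbb Eg_b|\le1$, $\|b^\circ\|_\infty\le2$, and $\|b^\circ\|^2\le2\kappa$. For $|t|\le2$, Maclaurin's inequality gives

$$
\mathbb Ee^{tg_{b^\circ}}\le\Big(\frac1k\sum_je^{tb_j^\circ}\Big)^\alpha\le\exp\Big(\frac1\kappa\sum_j(e^{tb_j^\circ}-1-tb_j^\circ)\Big)\lesssim1.
$$

Thus $\mathbb Ee^{2|g_b|}\lesssim1$.

Let $Q(S)\propto e^{g_b(S)}$ be the tilted law on $\alpha$-subsets. Swapping two tasks changes a weight by a factor of at most $e^2$, so $Q(j\in S)\le e^2/\kappa$. Fix $i\ne j$, and let $E_t$ be the $t$-th elementary symmetric polynomial in $(e^{b_l})_{l\ne i,j}$. Newton's inequality $E_{\alpha-2}E_\alpha\le E_{\alpha-1}^2$ says that the events $i\in S$ and $j\in S$ have nonpositive covariance under $Q$. The rows of $\operatorname{Cov}_Q(x_S)$ sum to zero because $|S|$ is fixed. By Gershgorin's theorem, its norm is at most $2e^2/\kappa$, so $\operatorname{Var}_Q(g_a)\lesssim\|a\|_\Sigma^2$. Using Cauchy–Schwarz and $\mathbb Ee^{g_b}\ge e^{-1}$,

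$$
\mathbb E[g_a^2e^{g_b}]=\mathbb E[e^{g_b}]\operatorname{Var}_Q(g_a)+\frac{(\mathbb E[g_ae^{g_b}])^2}{\mathbb Ee^{g_b}}\lesssim\|a\|_\Sigma^2.
$$

Add the same bound for $-b$.

(c) Let $A$ index the $\lfloor\sqrt\kappa\rfloor$ entries of $a$ that are largest in absolute value. Write $a=a'+a''$, where $a'$ is the restriction to $A$. For integers $s\ge1$, we have $\Pr(|S\cap A|\ge s)\le|A|^s\kappa^{-s}\le\kappa^{-s/2}$. Since $\|a\|^2\le2\kappa$, with probability at least $1-e^{-L}$,

$$
|g_{a'}|\le\|a\|\,|S\cap A|^{1/2}\le2\sqrt{\kappa L/\log\kappa}.
$$

By (2), $\|a'\|_\Sigma^2\le(\kappa^{-1}+|A|\kappa^{-2})\,2\kappa\le4$, so $\|a''\|_\Sigma\le3$. Also $\|a''\|_\infty^2\le2\kappa/(|A|+1)\le2\sqrt\kappa$. Hence $\|a''\|_*\le3\kappa^{1/4}$, and (b) gives $\Pr(|g_{a''}|>3\kappa^{1/4}L)\lesssim e^{-L}$.

(d) Suppose first that the entries of $a$ and of $b$ sum to zero. Expanding the product and grouping equal indices gives

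$$
\mathbb E[g_a^2g_b^2]=(\pi_1-7\pi_2+12\pi_3-6\pi_4)\sum_ja_j^2b_j^2+(\pi_2-2\pi_3+\pi_4)\big(\|a\|^2\|b\|^2+2\langle a,b\rangle^2\big).
$$

The claim follows from $\pi_t\le\kappa^{-t}$ and (2). In general, use $g_a^2\le2\|a\|_\Sigma^2+2g_{a^\circ}^2$ and $\|a^\circ\|_\Sigma\le\|a\|_\Sigma$, and likewise for $b$. ∎

### A.2 Proof of Lemma 2

Let $y=\Sigma^{-1/2}x_S$. Let $Z$ be the centered symmetric Gaussian matrix with $\operatorname{Var}\operatorname{tr}(AZ)=\mathbb E(y^\top Ay)^2$ for all symmetric $A$. Theorem 2.3 of Tropp (2025), applied to independent copies of $yy^\top$, states that for $t\ge0$,

$$
\Pr\Big(\lambda_{\min}\Big(\sum_{i\le N}y_iy_i^\top\Big)\le N-\sqrt N\,\mathbb E\lambda_{\max}(Z)-t\Big)\le2k\,e^{-t^2/(2N\nu)},
$$

where $\nu=\sup_{\|a\|_\Sigma=1}\mathbb Eg_a^4$. Lemma 10(d) gives $\nu\lesssim\kappa$.

For $\|a\|_\Sigma=1$, put $Z_a=a^\top\Sigma^{1/2}Z\Sigma^{1/2}a$. By Lemma 10(d) again,

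$$
\mathbb E(Z_a-Z_b)^2=\mathbb E[g_{a-b}^2g_{a+b}^2]\lesssim\|a-b\|_\Sigma^2+\frac1\kappa\sum_j\big((a_j^\circ)^2-(b_j^\circ)^2\big)^2.
$$

The right-hand side is the increment variance of the process $\langle\zeta,\Sigma^{1/2}a\rangle+\kappa^{-1/2}\sum_j\zeta_j'(a_j^\circ)^2$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality and $\|a^\circ\|^2\le2\kappa$ give

$$
\mathbb E\lambda_{\max}(Z)\lesssim\mathbb E\|\zeta\|+\sqrt\kappa\,\mathbb E\|\zeta'\|_\infty\lesssim\sqrt{n_0}.
$$

For $N\ge Kn_0$, this is at most $\sqrt N/4$. Take $t=N/4$. ∎

### A.3 Proof of Lemma 3

Let $\psi(S)=\mathbb E[1_{\mathcal G}G_N^{-1}x_1\mid S_1=S]$. For $\alpha$-subsets $S$ and $T$, the number $x_T^\top\psi(S)$ is unchanged when one permutation of the tasks is applied to both sets. Since $|S|=|T|$, some permutation exchanges $S$ and $T$. Hence $x_T^\top\psi(S)=x_S^\top\psi(T)$, and

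$$
x_T^\top\,\mathbb E\Big[1_{\mathcal G}G_N^{-1}\sum_{i\le N}x_ir_i\Big]=N\,\mathbb E[r_1\,x_T^\top\psi(S_1)]=N\,\psi(T)^\top\mathbb E[r_1x_1]=0.
$$

The vectors $x_T$ span the space, which proves the lemma. The argument also applies to the features of Section 2.3, because relabeling the tasks permutes their coordinates. ∎

### A.4 Proof of Lemma 4

If $\omega=0$, then $r=0$ and the claim follows from Lemma 2. Otherwise rescale so that $\omega=1$. Subtracting a best uniform approximation from $f$ and applying Lemma 10(a), we can write

$$
r=r_0-g_{b_0},\qquad|r_0|\le1,\qquad\|b_0\|_*\le3. \tag{7}
$$

Let $L=50\log n$, and let $B$ be as in Lemma 10(c). We have $L\lesssim\log(n/n_0)\log k$ and $\sqrt k\log^3k\lesssim k$. Treating $\kappa\ge\sqrt k$ and $\kappa<\sqrt k$ separately also gives $\kappa\log^2k/\log\kappa\lesssim n_0$. Therefore

$$
k+\kappa L+B^2L+\sqrt kL^2\le Kn_0\log^3(n/n_0)\le\varepsilon_0n, \tag{8}
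$$

where $\varepsilon_0$ can be made any small absolute constant by increasing $c_0$. No constant $K$ below depends on $c_0$.

Let $N_0=\lceil n/2\rceil$, and write $\mathbb E_t$ for expectation given the first $t$ runs. For $N_0\le N\le n$, define

$$
\mathcal G_N=\Big\{G_N\succeq\frac n4\Sigma\Big\},\qquad\Delta_N=1_{\mathcal G_N}G_N^{-1}\sum_{i\le N}x_ir_i,
$$

$$
V_N=\|\Delta_N\|_*,\qquad V_N^{\max}=\max_{0\le t\le n}\mathbb E_tV_N.
$$

The events $\mathcal G_N$ increase with $N$, and $\Pr(\mathcal G_N^c)\le e^{-L}$ by Lemma 2 and (8). On $\mathcal G_n$, we have $\Delta_n=\hat\theta-\bar\theta$. Since $\Delta_N^\top G_N\Delta_N\le\sum_{i\le N}r_i^2$, we always have $\|\Delta_N\|_\Sigma\le2\|r\|_\infty\le8\alpha$. Thus $V_N\le8\alpha\sqrt{2\kappa}\le8k\le n$.

**Step 1: The prediction norm.** By symmetry, $x_S^\top\Sigma^{-1}x_S$ does not depend on $S$, so it equals its mean $k$. The vectors $Y_i=\Sigma^{-1/2}x_ir_i$ are independent and centered, and $\|Y_i\|=\sqrt k\,|r_i|$. Since $\|\Delta_N\|_\Sigma\le\frac4n\|\sum_{i\le N}Y_i\|$, we get $\mathbb E\|\Delta_N\|_\Sigma^2\le16k\sigma^2/n$. Markov's inequality proves the second claim of the lemma.

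We also need a tail bound. Theorem 4 of Adamczak (2008) gives, for independent centered vectors and with probability at least $1-4e^{-L}$,

$$
\Big\|\sum_iY_i\Big\|\lesssim\mathbb E\Big\|\sum_iY_i\Big\|+\Big(L\sup_{\|v\|=1}\sum_i\mathbb E\langle v,Y_i\rangle^2\Big)^{1/2}+L\,\Big\|\max_i\|Y_i\|\Big\|_{\psi_1},
$$

where $\psi_1$ is the subexponential Orlicz norm. By (7) and Lemma 10(b), the supremum is $O(n)$ and $\|r\|_{\psi_1}\lesssim1$. The right-hand side is therefore $O(\sqrt{kn}+\sqrt{nL}+L\sqrt k\log n)$. By (8),

$$
\Pr(\|\Delta_N\|_\Sigma>1)\le4e^{-L}. \tag{9}
$$

**Step 2: A martingale representation.** Fix $N_0<N\le n$. For a run $w=(S,\xi)$, let $D(w)$ be the value of $\Delta_N-\Delta_{N-1}$ when the $N$-th run is $w$. For any function $H(w)$ that also depends on the first $N-1$ runs, define

$$
\partial_iH=\bar H_i(S_i,\xi_i)-\mathbb E_w\bar H_i(w),\qquad\text{where }\bar H_i(w)=\mathbb E_{i-1}H(w).
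$$

Here $w$ is held fixed in $\mathbb E_{i-1}$, and $\mathbb E_w$ averages over a fresh run. These are martingale differences. For $s\ge1$, Minkowski's inequality gives

$$
(\mathbb E_{i-1}|\partial_iH|^s)^{1/s}\le2\,\mathbb E_{i-1}\big[(\mathbb E_w|H(w)|^s)^{1/s}\big]. \tag{10}
$$

Because $\Delta_N$ is a symmetric function of the runs, $\mathbb E_i\Delta_N=\mathbb E_{i-1}\Delta_{N-1}+\bar D_i(S_i,\xi_i)$. Hence $\mathbb E_i\Delta_N-\mathbb E_{i-1}\Delta_N=\partial_iD$. Lemma 3 gives $\mathbb E\Delta_N=0$, so

$$
\Delta_N=\sum_{i\le N}\partial_iD. \tag{11}
$$

Fix $u$ with $\|u\|_{\Sigma^{-1}}=1$. On $\mathcal G_{N-1}$, the vector $a=\frac n4G_{N-1}^{-1}u$ satisfies $\|a\|_\Sigma\le1$, and the Sherman–Morrison formula gives

$$
u^\top D(w)=\frac4n\cdot\frac{g_a(S)\,\big(r(w)-g_{\Delta_{N-1}}(S)\big)}{1+x_S^\top G_{N-1}^{-1}x_S}. \tag{12}
$$

**Step 3: A tail bound with a random scale.** Split $u^\top D=H+H'$, where $H=u^\top D\cdot1_{\mathcal G_{N-1}}1\{|g_a(S)|\le B\}$. Since $|u^\top D|\le2n$, Lemma 10(c) gives $\mathbb E\,\mathbb E_w|H'|\lesssim ne^{-L}$. By (10) with $s=1$ and Markov's inequality, $|\sum_i\partial_iH'|\le1/n$ except with probability $Kn^3e^{-L}$.

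Let $b=b_0+\Delta_{N-1}$ and $W=3+V_{N-1}\ge\|b\|_*$. By (7) and (12), $|H|\le\frac4n|g_a|(1+|g_b|)$. For integers $s\ge2$, we have $(1+|g_b|)^s\le s!\,W^se^{(1+|g_b|)/W}$. Lemma 10(b), applied to $b/W$, then gives

$$
\mathbb E_w|H|^s\le K\,s!\,B^{s-2}(4W/n)^s.
$$

Define

$$
\rho_i=3+\max_{t<i}\mathbb E_tV_{N-1},\qquad\eta_i=\frac{n\,\partial_iH}{8\rho_i},\qquad M_u=\max_{j\le N}\Big|\sum_{i\le j}\eta_i\Big|.
$$

The sequence $\rho_i$ is predictable, so the $\eta_i$ are martingale differences. It is also nondecreasing, so summation by parts gives

$$
\Big|\sum_{i\le N}\partial_iH\Big|\le\frac{16}n\,(3+V_{N-1}^{\max})\,M_u. \tag{13}
$$

By (10), $\mathbb E_{i-1}|\eta_i|^s\le Ks!B^{s-2}$. Thus $\mathbb E_{i-1}e^{\beta\eta_i}\le e^{2K\beta^2}$ whenever $|\beta|\le1/(2B)$. For $1\le\tau\le L$, the choice $\beta=\pm\sqrt{\tau/n}$ is allowed by (8). The maximal inequality for nonnegative supermartingales gives $\Pr(M_u>(2K+1)\sqrt{n\tau})\le2e^{-\tau}$. Combining this with (11) and (13), except with probability $2e^{-\tau}+Kn^3e^{-L}$,

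$$
|u^\top\Delta_N|\le K\,(3+V_{N-1}^{\max})\sqrt{\tau/n}. \tag{14}
$$

Apply (14) with $\tau=L$ and $u=e_j/\|e_j\|_{\Sigma^{-1}}$, for all $j$ and $N$. By (8), we may assume $K\sqrt{2\kappa L/n}\le1/6$. Together with (9), this shows that outside an event $\mathcal B$ of probability at most $Kn^5e^{-L}$,

$$
V_N\le2+\tfrac16V_{N-1}^{\max}\qquad\text{for all }N_0<N\le n. \tag{15}
$$

**Step 4: Solving the recursion.** This step uses only (15) and $V_N\le n$. Together they give $V_N\le2+\frac16V_{N-1}^{\max}+n1_{\mathcal B}$ everywhere. Let

$$
R_N=\max_{0\le t\le n}(\mathbb E_tV_N^2)^{1/2}\ge V_N^{\max}.
$$

Fix $t$, and split the maximum defining $V_{N-1}^{\max}$ at time $t$. The earlier part is determined by the first $t$ runs. Doob's $L^2$ inequality applies conditionally to the later part. Hence

$$
\big(\mathbb E_t(V_{N-1}^{\max})^2\big)^{1/2}\le\max_{s\le t}\mathbb E_sV_{N-1}+2(\mathbb E_tV_{N-1}^2)^{1/2}\le3R_{N-1}.
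$$

Taking conditional $L^2$ norms and then the maximum over $t$, we obtain, almost surely,

$$
R_N\le2+\tfrac12R_{N-1}+n\max_t(\mathbb E_t1_{\mathcal B})^{1/2}.
$$

By Doob's maximal inequality, the last term is at most $1$ except with probability $n^2\Pr(\mathcal B)\le Kn^7e^{-L}$. When it is, iterating from $R_{N_0}\le n$ gives

$$
V_{n-1}^{\max}\le R_{n-1}\le6+n\,2^{-(n-1-N_0)}\le7.
$$

Insert this in (14) with $N=n$ and $\tau=\log(4/\delta)$. The total failure probability, including $\mathcal G_n^c$, is at most $\delta/2+Kn^7e^{-L}\le\delta$. ∎

### A.5 Proof of Lemma 5

Let $\Theta(z)=\Sigma^{-1}\mathbb E_{S,\xi}[h(S,\xi;z)x_S]$. Then $\bar\theta=\frac1m\sum_l\Theta(z_l)$ and $\theta^\star=\mathbb E\Theta(z)$. Lemma 10(a) gives $\|\Theta\|_\Sigma\le C$ and $\|\Theta\|_\infty\le3C$. By independence, $\mathbb E\|\bar\theta-\theta^\star\|_\Sigma^2\le C^2/m$.

Let $q=2+\log\kappa$. Since $\|\Theta\|^2\le2\kappa C^2$, we have $\sum_j|\Theta_j|^q\le\kappa(3C)^q$. Symmetrization, Khintchine's inequality, and Jensen's inequality give

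$$
\mathbb E|\bar\theta_j-\theta_j^\star|^q\le\Big(\frac{2\sqrt q}m\Big)^q\,\mathbb E\Big(\sum_l\Theta_j(z_l)^2\Big)^{q/2}\le\Big(2\sqrt{\frac qm}\Big)^q\,\mathbb E|\Theta_j|^q.
$$

Summing over $j$ and taking $q$-th roots yields $\mathbb E\|\bar\theta-\theta^\star\|_\infty\le6C\kappa^{1/q}\sqrt{q/m}$. Finally, $\kappa^{1/q}\le e$, and $q\lesssim\log\kappa$ because $\kappa\ge2$. ∎

### A.6 Proof of Theorem 6

Let $\|u\|_{\Sigma^{-1}}=1$, and define $\Theta$ as in A.5. Orthogonal projection gives $|u^\top\Theta(z)|\le C$, so the second claim is Hoeffding's inequality.

For the first claim, fix the validation set and set $L=q=50\log(n/\delta)$. For large $c_0$, we have $pL\le\varepsilon_0n$. Define $\mathcal G_N$ and $\Delta_N$ as in A.4. By symmetry $x_S^\top\Sigma^{-1}x_S=p$, so $|g_a|\le\sqrt p\,\|a\|_\Sigma$ for every $a$. The matrix Chernoff bound (Tropp, 2012) gives $\Pr(\mathcal G_N^c)\le pe^{-N/(8p)}\le e^{-L}$. This settles the case $r=0$, so rescale to $\|r\|_\infty=1$.

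We now measure the error by $V_N=\|g_{\Delta_N}\|_{L^q}$, taken over a random subset. Then $V_N\le\sqrt p\,\|\Delta_N\|_\Sigma\le2\sqrt p\le n$. Step 2 of A.4 holds unchanged.

Let $H=u^\top D\cdot1_{\mathcal G_{N-1}}$ and $\Xi=\sum_i\partial_i(D1_{\mathcal G_{N-1}^c})$, so that $u^\top\Delta_N=\sum_i\partial_iH+u^\top\Xi$. Since $\|D\|_\Sigma\le4$, Markov's inequality gives $\|\Xi\|_\Sigma\le1/n$ except with probability $8n^2e^{-L}$.

For the vector $a$ in (12), interpolation between $L^2$ and $L^\infty$ gives $\|g_a\|_{L^{2q/(q-2)}}\le p^{1/q}\le e$. By (12) and Hölder's inequality,

$$
(\mathbb E_wH^2)^{1/2}\le\frac{4e}n(1+V_{N-1}),\qquad(\mathbb E_w|H|^q)^{1/q}\le\frac{4\sqrt p}n(1+V_{N-1}).
$$

Define $\rho_i,\eta_i,M_u$ as in Step 3, so that (13) holds. By (10), $\mathbb E_{i-1}\eta_i^2\le e^2$ and $\|\eta_i\|_{L^q}\le\sqrt p$. For $2\le\tau\le q$, the Rosenthal–Burkholder inequality of Pinelis (1994, Theorem 4.1) is the first step in

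$$
\|M_u\|_{L^\tau}\lesssim\sqrt\tau\,\Big\|\Big(\sum_i\mathbb E_{i-1}\eta_i^2\Big)^{1/2}\Big\|_{L^\tau}+\tau\Big\|\max_i|\eta_i|\Big\|_{L^\tau}\lesssim\sqrt{n\tau}+\tau n^{1/q}\sqrt p\lesssim\sqrt{n\tau}.
$$

Markov's inequality now gives (14) for $2\le\tau\le L$.

It remains to prove (15). Take $u_T=x_T/\sqrt p$ for each $\alpha$-subset $T$. By Fubini's theorem and Markov's inequality, $(\mathbb E_TM_{u_T}^q)^{1/q}\lesssim\sqrt{nq}$ except with probability $e^{-q}$. Taking the $L^q$ norm of (13) over $T$ gives

$$
V_N\le K(3+V_{N-1}^{\max})\sqrt{pq/n}+\sqrt p\,\|\Xi\|_\Sigma\le2+\tfrac16V_{N-1}^{\max}.
$$

A union bound over $N$ proves (15). Step 4 of A.4, with $\tau=\log(4/\delta)\ge2$, completes the proof. ∎

### A.7 Proof of Theorem 7

For $v\in\{0,1\}^J$, let $|v|$ be its number of ones, and let $v^j$ be $v$ with bit $j$ flipped.

**Lemma 11.** *Suppose the laws $P_v$ satisfy $\sum_j\mathrm{KL}(P_v\|P_{v^j})\le J\Gamma$ for every $v$. Let $\hat v$ be any estimator.*

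*(a) If $\Gamma\le1/50$, then under some $P_v$, at least $J/10$ bits of $\hat v$ are wrong with probability at least $1/3$.*

*(b) If $\Gamma\le\log(2J)/50$, then $P_v(\hat v\ne v)\ge1/3$ for some $v$ with $|v|\le\lceil\sqrt J\rceil$.*

*Proof.* (a) Draw $v$ uniformly. By Pinsker's and Jensen's inequalities, the expected number of wrong bits is at least $\frac J2(1-\sqrt{\Gamma/2})\ge0.45J$. This number never exceeds $J$, so it is at least $J/10$ with probability at least $0.35$.

(b) Suppose the claim fails, and let $s=\lceil\sqrt J\rceil$, so that $s-1\le J/2$. Draw $v$ uniformly with $|v|=s-1$, and draw $j$ uniformly among its zeros. The average of $P_v(\hat v=v)$ is at least $2/3$. Given $v^j$, the index $j$ is uniform among its $s$ ones, so the average of $P_{v^j}(\hat v=v)$ is at most $1/(3s)$. Data processing gives

$$
\tfrac23\log(3s)-\log2\le\mathbb E\,\mathrm{KL}(P_v\|P_{v^j})\le\frac{J\Gamma}{J-s+1}\le2\Gamma.
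$$

The left-hand side is at least $\frac13\log J+0.039>\log(2J)/25$, a contradiction. ∎

Since $\|\theta\|_\Sigma\ge\|\theta\|/\sqrt{2\kappa}$, it suffices to treat (3) and (5). We construct one family of instances for the term in $n$ and another for the term in $m$, and use the family whose term is larger.

**Reduction to Testing.** Pair the first $2J$ tasks, and let $\chi_j(S)=1\{2j-1\in S\}-1\{2j\in S\}$. Both families have a parameter $0<\epsilon\le1$. For every $v$ that Lemma 11 can return, they will satisfy

$$
\theta^\star_{2j-1}-\theta^\star_{2j}=0\ \text{ if }v_j=0,\qquad\theta^\star_{2j-1}-\theta^\star_{2j}\ge C\epsilon/8\ \text{ if }v_j=1. \tag{16}
$$

Set $\hat v_j=1\{\tilde\theta_{2j-1}-\tilde\theta_{2j}\ge C\epsilon/16\}$. A wrong bit forces an error of at least $C\epsilon/32$ in one coordinate of its pair. Thus Lemma 11(a) gives Euclidean error $\gtrsim C\epsilon\sqrt J$, and Lemma 11(b) gives entrywise error $\gtrsim C\epsilon$, each with probability at least $1/3$.

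We use two elementary facts. Each task lies in the set $T$ of (6) with probability at most $1/\kappa$. Also, two Bernoulli laws whose means lie in $[1/4,3/4]$ and differ by at most $\epsilon/4$ have KL divergence at most $\epsilon^2/3$.

**The Term in $n$.** Let $J=\lfloor k/2\rfloor\ge k/3$. The loss does not depend on $z$. Over the seed, it equals $C$ with probability

$$
\frac12+\frac14\sin\Big(\epsilon\sum_jv_j\chi_j(S)\Big),
$$

and equals $0$ otherwise. By (6),

$$
\theta^\star_{2j-1}-\theta^\star_{2j}=\frac C2\sin(\epsilon v_j)\,\mathbb E\cos Y,\qquad Y=\epsilon\sum_{l\ne j}v_l\chi_l(T).
$$

Swapping the tasks within a pair shows that the $\chi_l(T)$ are centered and uncorrelated, so $\mathbb EY^2\le2\epsilon^2|v|/\kappa$. Since $\cos Y\ge1-Y^2/2$, property (16) holds whenever $\epsilon^2|v|\le\kappa/2$.

Flipping $v_j$ changes the law of a run only if $\chi_j(S)\ne0$, and each $S$ has at most $\alpha$ such indices. By the chain rule, the transcript of any adaptive procedure satisfies $\sum_j\mathrm{KL}(P_v\|P_{v^j})\le n\alpha\epsilon^2/3$. We may therefore take $\Gamma=n\epsilon^2/\kappa$.

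- For (3), take $\epsilon^2=\kappa/(50n)$. Since $n\ge k$, we have $\epsilon\le1$ and $\epsilon^2J\le\kappa/2$. The error is $\gtrsim C\sqrt{\kappa k/n}$.
- For (5), take $\epsilon^2=\kappa\log(2J)/(50n)$. Since $n\ge n_0$, we have $\epsilon\le1$ and $\epsilon^2\lceil\sqrt J\rceil\le\kappa/2$. The error is $\gtrsim C\sqrt{\kappa\log k/n}$.

**The Term in $m$.** Let $J=\lceil\kappa/4\rceil$, so that $2J\le\kappa\le k$. A target example $z\in\{\pm1\}^J$ has independent coordinates $z(j)$ with means $\epsilon v_j/2$. Training is deterministic, with

$$
h(S;z)=\frac C2\Big(1+1\big\{|S\cap\{1,\dots,2J\}|=1\big\}\sum_jz(j)\chi_j(S)\Big)\in[0,C].
$$

By (6),

$$
\theta^\star_{2j-1}-\theta^\star_{2j}=\frac{C\epsilon v_j}2\,\Pr(T\cap\{1,\dots,2J\}=\emptyset).
$$

This probability is at least $1-(2J-2)/\kappa\ge1/2$, so (16) holds. The transcript depends on $v$ only through the validation set, so we may take $\Gamma=m\epsilon^2$.

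- For (3), take $\epsilon^2=1/(50m)$. The error is $\gtrsim C\sqrt{\kappa/m}$.
- For (5), take $\epsilon^2=\log(2J)/(50m)\le1$. The error is $\gtrsim C\sqrt{\log\kappa/m}$.

**Deterministic Training.** Only the first family uses seeds. Draw one seed for each subset and freeze it. Any procedure can then be simulated by one that never repeats a subset. Averaged over the frozen seeds, the transcript of the latter has the same law as in the randomized instance. Its output is therefore far from the original $\theta^\star$ with probability at least $1/3$.

Let $U=\binom k\alpha$. Freezing the seeds shifts $\theta^\star_j$ by $U^{-1}\sum_S(e_j^\top\Sigma^{-1}x_S)\zeta_S$, where the $\zeta_S$ are independent, centered, and bounded by $C$. The squared weights sum to $(\Sigma^{-1})_{jj}/U\le2\kappa/U$. By Markov's and Hoeffding's inequalities, with probability at least $11/12$ the shift is $O(C\sqrt{\kappa k/U})$ in Euclidean norm and $O(C\sqrt{\kappa\log k/U})$ entrywise. For $n\le cU$ with $c$ small, this is at most half of the corresponding lower bound. Some choice of the frozen seeds therefore retains half of that bound with probability at least $1/3-1/12=1/4$. ∎
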